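# One-Dimensional Semidefinite Searches for the Doubly Constrained Capon Beamformer: A Classification of Ellipsoids for Four or More Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The doubly constrained robust Capon beamformer with a spherical uncertainty set is found by searching over one multiplier. Li, Stoica, and Wang suspected that an ellipsoid would require two, and Beck and Eldar solved the ellipsoidal problem by a semidefinite program with two multipliers. We determine when the second can be removed. Each step of a search may use a Hermitian linear matrix inequality of any order, affine in the inverse covariance and the objective value, and semialgebraic in the search parameter. Consider $n\ge4$ sensors and an ellipsoid $(a-a_0)^*D(a-a_0)\le\epsilon$ with $\|a_0\|^2=n$ and $Da_0\ne0$, which is binding for some covariance. We prove that a one-dimensional search can be exact on an open set of such covariances if and only if $D-\nu I+(\nu^2/\epsilon)a_0a_0^*$ has rank at most one for some real $\nu$. For all the other ellipsoids, the Beck–Eldar program has the fewest variables possible in this model, however large a matrix is allowed.**

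***Index Terms*—Lagrange multipliers, lower bounds, robust Capon beamforming, semidefinite programming, spectrahedra.**

## I. INTRODUCTION

An array of $n$ sensors observes a source with steering vector $a\in\mathbb C^n$ in interference and noise. Given the covariance $R$, the Capon beamformer uses the weights $R^{-1}a/(a^*R^{-1}a)$. When $a$ is uncertain, its robust version substitutes the minimizer of $a^*R^{-1}a$ over an uncertainty set [1]. Adding a norm constraint gives

$$\text{(GDCR)}\qquad \min\{a^*R^{-1}a:\ \|a\|^2=n,\ (a-a_0)^*D(a-a_0)\le\epsilon\},\tag{1}$$

where $D\succeq0$, $\epsilon>0$, and $\|a_0\|^2=n$.

The case $D=I$ is the doubly constrained robust (DCR) beamformer of Li, Stoica, and Wang [2], which needs only a scalar search. They remarked that an ellipsoid appears to require a two-dimensional one. Beck and Eldar [3] proved strong duality for the generalized problem (1). Its value is therefore that of a semidefinite program (SDP) of order $n+1$ in three variables: the objective value and two multipliers. Their complexity estimate rests on this small number of variables.

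Later work extended the range of exact relaxations [4], [5], derived eigenvalue searches for homogeneous problems [6], and solved two-constraint problems through two-parameter eigenvalues [7]. These results do not say whether the second multiplier in (1) is necessary. Counting constraints does not decide this, since the DCR problem also has two. Moreover, one might hope to trade a multiplier for a larger matrix.

Here we settle the question for $n\ge4$ and $Da_0\neq0$. We consider searches built from linear matrix inequalities (LMIs) that are affine in $R^{-1}$ and semialgebraic in the search parameter. On covariances for which the ellipsoid is binding, one parameter suffices exactly when

$$\operatorname{rank}\Big(D-\nu I+\frac{\nu^2}{\epsilon}a_0a_0^*\Big)\le1\quad\text{for some }\nu\in\mathbb R.\tag{2}$$

Condition (2) holds for spheres and for a thin family of other ellipsoids. It fails whenever $D$ has no eigenvalue of multiplicity at least $n-2$.

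The lower bound is independent of the order of the LMIs. The familiar obstructions exclude LMI descriptions with no auxiliary variable [8], bound the order of a description [9], or exclude all descriptions [10], [11]. To our knowledge, none of them separates one auxiliary variable from two for this problem. We borrow the factorization of dual certificates from [9] and the semialgebraic choice of their square roots from [11]. The new step is to compare the certificates of two nearby steering vectors.

The result concerns exact formulations and is not a bound on running time. It does not cover methods that conceal a multiplier in an inner search or in a non-Hermitian eigenproblem, as in [12]. We make no claim for $n\le3$.

Section II defines the model and states the classification. Section III bounds the dimension of the set on which a single LMI can be tight. Section IV completes the proof and gives consequences and examples.

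We write $\mathbb H$ for the real space of Hermitian $n\times n$ matrices and use ";" to stack vectors. A Hermitian matrix *vanishes on* a subspace if its quadratic form does. Dimensions of manifolds and semialgebraic sets are real, and "analytic" means real analytic.

## II. PROBLEM FORMULATION AND MATHEMATICAL BACKGROUND

Assume throughout that $n\ge4$ and $Da_0\ne0$. Dividing $a,a_0$ by $\sqrt n$ and $\epsilon$ by $n$ preserves (2), so we take $\|a_0\|=1$. Put

$$Q=R^{-1},\qquad b=Da_0,\qquad c=a_0^*Da_0-\epsilon,\qquad H=D+cI.$$

Problem (1) becomes

$$\operatorname{val}(Q)=\min\{x^*Qx:\ \|x\|=1,\ x^*Hx\le2\Re(b^*x)\}.\tag{3}$$

This defines a concave function on all of $\mathbb H$. Call $Q$ *binding* if $\operatorname{val}(Q)>\lambda_{\min}(Q)$. The binding matrices form an open set $\mathcal A$, invariant under adding multiples of $I$. We assume $\mathcal A\neq\emptyset$, since otherwise (3) is an ordinary eigenvalue problem.

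A *spectrahedron* is the solution set of an LMI. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is.

*Definition II.1:* A *$k$-dimensional semidefinite search* is a family of affine maps $L_t$ from $\mathbb H\times\mathbb R$ to Hermitian matrices of some order $N$, with coefficients depending semialgebraically on $t\in T\subseteq\mathbb R^k$. Its step at $t$ returns

$$v_t(Q)=\sup\{\lambda:\ L_t(Q,\lambda)\succeq0\}.$$

The search is *exact on* $U$ if $\operatorname{val}=\max_t v_t$ throughout $U$, or $\operatorname{val}=\min_t v_t$ throughout $U$, with the extremum attained.

The order $N$ and the dependence on $(D,a_0,\epsilon)$ are unrestricted, and no convexity in $t$ is required. Some regularity in $t$ is needed to exclude space-filling curves.

For example, a step may compute the smallest eigenvalue of any Hermitian matrix affine in $Q$. The DCR method also fits the model. With $\rho=1-\epsilon/2>0$, the inequalities $Q+tI\succeq(\lambda+t)\rho^{-2}a_0a_0^*$ and $\lambda+t\ge0$ give

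$$v_t(Q)=\frac{\rho^2}{a_0^*(Q+tI)^{-1}a_0}-t\qquad\text{when }Q+tI\succ0,$$

whose stationarity condition is the scalar equation of [2].

*Theorem II.1 (Classification):* Let $n\ge4$, $Da_0\ne0$, and $\mathcal A\ne\emptyset$. The following are equivalent:

1. Condition (2) holds.
2. There are real symmetric matrices $L(Q)$ and $C$ of order $2n$, with $L$ linear and $C$ constant, such that $\operatorname{val}(Q)=\max_{t\in\mathbb R}\lambda_{\min}(L(Q)+tC)$ for all $Q\in\mathcal A$.
3. Some one-dimensional semidefinite search, of any order, is exact on some nonempty open subset of $\mathcal A$.

We use the duality theorem of Beck and Eldar, after an affine change of the second multiplier.

*Theorem II.2 (Strong Duality [3]):* For every $Q\in\mathbb H$, $\operatorname{val}(Q)$ is the largest $\lambda$ for which some $\alpha\ge0$ and $\beta\in\mathbb R$ satisfy

$$\begin{pmatrix}Q-\lambda I+\alpha H-\beta I&-\alpha b\\-\alpha b^*&\beta\end{pmatrix}\succeq0.\tag{4}$$

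Thus an exact two-dimensional search always exists. To describe the optimal vectors, put $\tau(x)=b^*x$ and

$$\mathcal M=\{x:\ \|x\|=1,\ \tau(x)>0,\ x^*Hx=2\tau(x)\},$$

$$K(\tau)=\frac{bb^*}{\tau}-H+\tau I,\qquad K'(\tau)=I-\frac{bb^*}{\tau^2}.$$

Write $K_x=K(\tau(x))$. Since $\tau(x)>0$ fixes the phase, distinct points of $\mathcal M$ are linearly independent. Every $x\in\mathcal M$ satisfies

$$x^*K(\tau(x))x=x^*K'(\tau(x))x=0.\tag{5}$$

*Lemma II.1:* If $Q\in\mathcal A$ and $x$ solves (3), then $x\in\mathcal M$ and $(Q-\operatorname{val}(Q)I-\alpha K_x)x=0$ for some $\alpha>0$.

*Proof:* Take (4) with $\lambda=\operatorname{val}(Q)$. If $\alpha=0$, then $Q\succeq\lambda I$, contrary to $Q\in\mathcal A$. Hence $\alpha b\neq0$, which forces $\beta>0$. The form (4) at $(x;1)$ equals $\alpha(x^*Hx-2\Re(b^*x))\le0$. So the constraint is active and $(x;1)$ lies in the kernel of (4). The last row gives $\tau(x)=\beta/\alpha>0$, and the other rows give the stated equation. ∎

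Next we restate (2). Let

$$F(\mu)=\begin{pmatrix}H-\mu I&-b\\-b^*&\mu\end{pmatrix},\qquad \nu=\mu-c.$$

At $(a_0+u;1)$ this form equals $u^*(D-\nu I)u-2\nu\Re(a_0^*u)-\epsilon$. Taking the Schur complement of $-\epsilon$ shows that

$$\text{(2) holds}\iff\operatorname{rank}F(\mu)\le2\text{ for some }\mu\in\mathbb R.\tag{6}$$

Finally, we use the following standard facts about semialgebraic sets and maps [13].

- They are closed under first-order definitions, and semialgebraic selections exist.
- A set of dimension $k$ contains a semialgebraic analytic manifold of dimension $k$. A map on such a manifold is analytic on a nonempty open subset.
- If $\Gamma_j$ is the set over which the fibers of a map have dimension $j$, the domain has dimension $\max_j(j+\dim\Gamma_j)$.
- A set with empty interior has measure zero.

To *shrink* a manifold is to replace it by a suitable nonempty connected open subset.

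## III. CONTACT BETWEEN A SPECTRAHEDRON AND THE VALUE FUNCTION

Throughout this section, (2) is assumed to fail.

Let $\mathcal M^\circ$ consist of the $x\in\mathcal M$ for which $x,Hx,b$ are linearly independent over $\mathbb C$ and $K_x$ is nonsingular. Independence makes $x\mapsto(\|x\|^2,x^*Hx,b^*x)\in\mathbb R^2\times\mathbb C$ a submersion. Hence $\mathcal M^\circ$ is an analytic manifold of dimension $2n-3$, on which $\tau$ has no critical points. Its level sets $\mathcal M_\tau$ have dimension $2n-4$.

We claim that

$$\dim(\mathcal M\setminus\mathcal M^\circ)\le2n-4.\tag{7}$$

Suppose that $x,Hx,b$ were dependent for all $x\in\mathbb C^n$. Taking $x\perp b$ shows that the compression of $H$ to $b^\perp$ is a scalar $\mu$. Taking $x+b$ then shows that $Hb\in\mathbb Cb$. Thus $H-\mu I$ is a multiple of $bb^*$ and $\operatorname{rank}F(\mu)\le2$, contrary to (6). The dependent vectors therefore form a proper complex subvariety of $\mathbb{CP}^{n-1}$, into which $\mathcal M$ injects. Also, $K(\tau)$ is singular for only finitely many $\tau$. This proves (7).

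It is convenient to use the coordinates $(E,\lambda)$, where $E=Q-\lambda I$. For $x\in\mathcal M$, define

$$V_x=\{(P+\alpha K_x,\lambda):\ P\in\mathbb H,\ Px=0,\ \alpha,\lambda\in\mathbb R\}.$$

Its dimension is at most $d=(n-1)^2+2$. On $\mathcal M^\circ$ we have $K_xx\ne0$, so the dimension equals $d$ and $\alpha$ is a well-defined coordinate.

By Lemma II.1, a binding $Q$ with solution $x$ gives a point of $V_x$ with $\alpha>0$. Since $d+2n-4=n^2-1$, (7) shows that for almost every binding $Q$, all solutions lie in $\mathcal M^\circ$.

Let $S$ be a spectrahedron in the $(Q,\lambda)$ space. Call $(x,Q)$ a *contact pair* of $S$ if $Q\in\mathcal A$, $x\in\mathcal M^\circ$ solves (3), and

$$(Q,\operatorname{val}(Q))\in S,\qquad \lambda'\le x^*Q'x\ \text{ for all }(Q',\lambda')\in S.\tag{8}$$

*Theorem III.1 (Contact Bound):* If $n\ge4$, $Da_0\neq0$, and (2) fails, then the contact pairs of any spectrahedron form a set of dimension at most $n^2-2$.

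The idea is that two nearby faces of a spectrahedron lie in a common hyperplane close to their supporting hyperplanes. We show that a larger contact set would contain two faces for which this is impossible.

### A. Nearby Faces of a Spectrahedron

*Lemma III.1:* Let $S$ be a nonempty spectrahedron and $\Gamma$ a semialgebraic analytic manifold. Let $\ell_x$, $x\in\Gamma$, be a semialgebraic family of affine functions, each nonnegative on $S$. After shrinking $\Gamma$, there are affine functions $g_{xy}=g_{yx}$, analytic in $(x,y)\in\Gamma^2$, such that $g_{xx}=\ell_x$ and $g_{xy}$ vanishes on $S\cap\{\ell_x=0\}$.

*Proof:* Let $S=\{s:L(s)\succeq0\}$, and let $s_0$ be a relative interior point. The kernel of $L(s_0)$ lies in that of $L(s)$ for every $s\in S$, and hence for every $s$ in the affine hull $\operatorname{aff}S$. Compress $L$ to the orthogonal complement of this kernel and append a constant diagonal block $1$. The new $L$ describes $S$ within $\operatorname{aff}S$, and $L(s_0)\succ0$.

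By SDP duality, there are square matrices $B_x$ with $\ell_x=\operatorname{tr}(B_x^*LB_x)$ on $\operatorname{aff}S$. Choose them semialgebraically, and shrink $\Gamma$ so that $B_x$ and $\ell_x$ are analytic. The affine function $e_x=\ell_x-\operatorname{tr}(B_x^*LB_x)$ vanishes on $S$. Set

$$g_{xy}=\Re\operatorname{tr}(B_x^*LB_y)+\tfrac12(e_x+e_y).$$

If $s\in S$ and $\ell_x(s)=0$, then $L(s)B_x=0$, so $g_{xy}(s)=0$. ∎

### B. An Obstruction From Pairs of Steering Vectors

Call a pair of distinct points $x,y\in\mathcal M$ a *witness* for $J\in\mathbb H$ if $x^*y\ne0$ and $x^*Jy/x^*y$ is real and nonzero.

*Lemma III.2:* Let $x,y$ be linearly independent, and let the Hermitian matrix $G$ vanish on both $x^\perp$ and $y^\perp$. Then $G=\gamma yx^*+\bar\gamma xy^*$ for some $\gamma\in\mathbb C$. If also $\operatorname{tr}G\ne0$ and $(x,y)$ is a witness for $J$, then $\operatorname{tr}(GJ)\ne0$.

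*Proof:* Vanishing on $x^\perp$ gives $G=ux^*+xu^*$ for some $u$. Vanishing on $y^\perp$ then forces $u=isx+\gamma y$ with $s$ real, which proves the formula. For a witness,

$$\operatorname{tr}(GJ)=2\Re(\gamma x^*Jy)=\frac{x^*Jy}{x^*y}\operatorname{tr}G\neq0.\qquad∎$$

*Lemma III.3:*

1. Every submanifold of $\mathcal M_\tau$ of dimension at least two contains a witness for $K'(\tau)$.
2. If a real linear combination $J$ of $K(\tau)$ and $K'(\tau)$ has rank at least three, every nonempty open subset of $\mathcal M_\tau$ contains a witness for $J$.

*Proof:* 1) Take a small two-dimensional disk in the submanifold, on which $x^*y\ne0$. Its ordered pairs of distinct points form a connected set, and $\Im(x^*K'y/x^*y)$ changes sign when $x$ and $y$ are exchanged. The ratio is therefore real at some pair $x\ne y$. It is nonzero because $x^*K'y=x^*y-1$.

2) Fix $x$ in the open subset. The tangent space of $\mathcal M_\tau$ at $x$ is

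$$\mathcal T=\{v:\ \Re(x^*v)=\Re(x^*Hv)=0,\ b^*v=0\}.$$

Write $J=s_1K+s_2K'$. The function $f(y)=x^*Jy/x^*y$ vanishes at $x$, and its differential on $\mathcal T$ is

$$x^*Jv=-s_1x^*Hv+(s_1\tau+s_2)x^*v.$$

This is purely imaginary. It is not identically zero, since $x,Hx,b$ are independent. Thus $\{\Im f=0\}$ is, near $x$, a hypersurface of $\mathcal M_\tau$. Its tangent space $\mathcal T_0=\{v\in\mathcal T:x^*Jv=0\}$ has dimension $2n-5$.

By (5), $2\Re(x^*Jy)=-(y-x)^*J(y-x)$ on $\mathcal M_\tau$. If $v^*Jv\ne0$ for some $v\in\mathcal T_0$, a curve in the hypersurface with initial direction $v$ therefore supplies witnesses.

Otherwise $J$ vanishes on $\mathcal T_0\oplus\mathbb Cx$. This space has real dimension $2n-3$, so it is a real hyperplane in $(Jx)^\perp$. Every vector of $(Jx)^\perp$ has a unimodular multiple in that hyperplane. Hence $J$ vanishes on $(Jx)^\perp$ and has rank at most two, a contradiction. ∎

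*Lemma III.4:* Let $\Gamma\subseteq\mathcal M^\circ$ be a submanifold. Let $G_{xy}\in\mathbb H$ be continuous on $\Gamma^2$, vanish on both $x^\perp$ and $y^\perp$, and satisfy $G_{xx}=xx^*$. Neither of the following can hold:

1. $\dim\Gamma\ge2n-4$, and $\operatorname{tr}(G_{xy}K_x)=\operatorname{tr}(G_{xy}K_y)=0$ on $\Gamma^2$.
2. $\Gamma$ is open in $\mathcal M^\circ$, and for some nowhere vanishing real analytic function $\theta$,
$$\operatorname{tr}\big(G_{xy}(\theta(x)K_x-\theta(y)K_y)\big)=0\quad\text{on }\Gamma^2.\tag{9}$$

*Proof:* Shrink $\Gamma$ so that $\operatorname{tr}G_{xy}$ and $x^*y$ never vanish. By Lemma III.2, it suffices to find a witness $(x,y)$ for a matrix $J$ with $\operatorname{tr}(G_{xy}J)=0$.

1) If $\tau$ is constant on $\Gamma$, then $\Gamma$ is open in $\mathcal M_\tau$. Lemma III.3(2) applies to the nonsingular matrix $K(\tau)$.

Otherwise, shrink $\Gamma$ so that $d\tau\ne0$ on it. Take $x,y$ on one level set of $\tau$ in $\Gamma$, and move $y$ slightly off that level. Divide $\operatorname{tr}(G_{xy}(K_y-K_x))=0$ by $\tau(y)-\tau(x)$ and pass to the limit. This gives $\operatorname{tr}(G_{xy}K'(\tau))=0$ for all pairs in the level set. Its dimension is at least $2n-5\ge3$, so Lemma III.3(1) applies.

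2) Suppose that $d\theta$ and $d\tau$ are independent somewhere. Their joint level sets there have dimension $2n-5$. The same limit, taken with $\theta$ held fixed, gives $\operatorname{tr}(G_{xy}K'(\tau))=0$ on each of them. Again Lemma III.3(1) applies.

We may therefore shrink $\Gamma$ and assume that $\theta$ is a function of $\tau$. Put $m(\tau)=\theta(\tau)K(\tau)$. The limit argument now gives $\operatorname{tr}(G_{xy}m'(\tau))=0$ on $\Gamma\cap\mathcal M_\tau$. By Lemma III.3(2), it remains to treat the case in which

$$m'=-\theta'H+(\theta\tau)'I+(\theta/\tau)'bb^*$$

has rank at most two on a whole interval of $\tau$.

Here $\theta'\ne0$, since $K'$ has rank at least $n-1$. Compressing to $b^\perp$ shows that $\mu=(\theta\tau)'/\theta'$ is an eigenvalue of the compression of $H$. By continuity $\mu$ is constant, and then so is $\theta\tau-\mu\theta$. Using (5) to identify the coefficient of $bb^*$, we obtain

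$$-\frac{m'}{\theta'}=H-\mu I-\frac{2\tau-\mu}{\tau^2}\,bb^*.$$

Thus $H-\mu I-s\,bb^*$ has rank at most two for infinitely many real $s$, and hence for all. It follows that $\mathcal W=\operatorname{range}(H-\mu I)+\mathbb Cb$ has complex dimension at most two. The range of $F(\mu)$ lies in $\mathcal W\oplus\mathbb C$, and its rank is at least three by (6). So $\mathcal W$ has complex dimension two, and $F(\mu)$ is nonsingular on $\mathcal W\oplus\mathbb C$.

Define

$$J_{xy}=\frac{m(\tau(x))-m(\tau(y))}{\theta(x)-\theta(y)},$$

extended continuously to $\tau(x)=\tau(y)$. By (9), $\operatorname{tr}(G_{xy}J_{xy})=0$. Since $\theta\tau-\mu\theta$ is constant, expansion gives

$$-x^*J_{xy}y=x^*(H-\mu I)y-\tau(x)-\tau(y)+\mu=(x;1)^*F(\mu)(y;1).\tag{10}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal W$. The form $F(\mu)$ vanishes at both $(\Pi x;1)$ and $(\Pi y;1)$. A nonsingular Hermitian form on $\mathbb C^3$ cannot vanish on a complex plane, so (10) is nonzero whenever $\Pi x\ne\Pi y$.

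The fibers of $\Pi$ on the unit sphere have dimension at most $2n-5$, whereas $\dim\Gamma=2n-3$. Hence $\Gamma$ contains a two-dimensional disk on which $\Pi$ is injective. As in Lemma III.3(1), exchanging $x$ and $y$ shows that $x^*J_{xy}y/x^*y$ is real at some distinct pair in this disk. That pair is a witness for $J_{xy}$. ∎

### C. Proof of the Contact Bound

We need one more lemma, which assembles forms given on different hyperplanes. For a triple $w=(W,p,q)$ consisting of a Hermitian form and two real numbers, restriction to a subspace means restriction of $W$, with $p,q$ retained.

*Lemma III.5:* Let $\Omega\subseteq\mathcal M^\circ$ be open and connected. Let $w_x=(W_x,p_x,q_x)\ne0$ be analytic in $x\in\Omega$, where $W_x$ is a Hermitian form on $x^\perp$. Suppose that a real analytic function $r\not\equiv0$ satisfies

$$r(x,y)w_x=r(y,x)w_y\quad\text{on }\{x,y\}^\perp\qquad(x\neq y).\tag{11}$$

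After shrinking $\Omega$, there are a nowhere vanishing analytic function $\kappa$ and a fixed triple $w$ on $\mathbb C^n$ such that $\kappa(x)w_x=w$ on $x^\perp$ and $r(x,y)/\kappa(x)$ is symmetric.

*Proof:* Choose $z\in\Omega$ with $r(\cdot,z)r(z,\cdot)\not\equiv0$. We first show that

$$w_z\ne0\text{ on }\{x,y,z\}^\perp\text{ for a dense set of }(x,y)\in\Omega^2.\tag{12}$$

This is clear if $(p_z,q_z)\ne0$, so assume $W_z\ne0$. Let $\mathcal U\subseteq z^\perp$ have complex dimension at least two, with $W_z\neq0$ on $\mathcal U$. Suppose that $W_z$ vanished on $\mathcal U\cap x^\perp$ for every $x\in\Omega$ not orthogonal to $\mathcal U$. Letting $x\to z$ gives the same conclusion with $x$ replaced by any tangent vector $v\in T_z\Omega$ not orthogonal to $\mathcal U$.

Now $T_z\Omega\oplus\mathbb Cz$ is a real hyperplane of $\mathbb C^n$, so it contains a unimodular multiple of every vector. Hence $W_z$ would vanish on every complex hyperplane of $\mathcal U$, and therefore on $\mathcal U$, a contradiction.

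Apply this first to $z^\perp$ and then to $\{x,z\}^\perp$, which has complex dimension $n-2\ge2$. We obtain one pair as in (12), with $x,y,z$ independent. These conditions express the nonvanishing of an analytic function of $(x,y)$, so (12) follows.

Shrink $\Omega$ so that $\kappa(x)=r(x,z)/r(z,x)$ is defined and nonzero. Replace $w_x$ by $\kappa(x)w_x$ and $r(x,y)$ by $r(x,y)/\kappa(x)$. Then (11) still holds, and $w_x=w_z$ on $\{x,z\}^\perp$. Restricting (11) to $\{x,y,z\}^\perp$ and using (12) shows that $r$ is symmetric. Since $r\ne0$ on a dense set,

$$w_x=w_y\quad\text{on }\{x,y\}^\perp\qquad(x\ne y).\tag{13}$$

In particular, $p_x$ and $q_x$ are constant.

Fix distinct $x_1,x_2\in\Omega$. The forms $W_{x_1},W_{x_2}$ agree on the intersection of their domains, so they have a common extension to $\mathbb C^n$. Subtract it from every $W_x$. For $x\notin\operatorname{span}(x_1,x_2)$, (13) and Lemma III.2, applied within $x^\perp$, show that $W_x$ is the restriction of

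$$\gamma(x)x_2x_1^*+\overline{\gamma(x)}x_1x_2^*.$$

If $x_1,x_2,x,y$ are independent, (13) gives $\gamma(x)=\gamma(y)$. Any two choices of $x$ admit a common such $y$, because $n\ge4$ and a proper complex subspace meets $\Omega$ in dimension at most $2n-4$. Thus $\gamma$ is constant. Continuity covers the remaining $x$. ∎

*Proof of Theorem III.1:* Suppose that the contact pairs have dimension at least $n^2-1=d+(2n-4)$. Let $Y_x\subseteq V_x$ be the set of points $(Q-\operatorname{val}(Q)I,\operatorname{val}(Q))$ arising from contact pairs $(x,Q)$. By the fiber dimension formula, one of two cases occurs:

- Case I: $\operatorname{aff}Y_x=V_x$ for all $x$ in a manifold $\Gamma\subseteq\mathcal M^\circ$ of dimension at least $2n-4$.
- Case II: $\operatorname{aff}Y_x$ is an affine hyperplane of $V_x$ for all $x$ in a nonempty open set $\Gamma\subseteq\mathcal M^\circ$.

In both cases, $\ell_x(E,\lambda)=x^*Ex$ is nonnegative on $S$ by (8), and it vanishes on $V_x$. Lemma III.1 supplies symmetric analytic functions

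$$g_{xy}(E,\lambda)=\operatorname{tr}(G_{xy}E)+p_{xy}\lambda+q_{xy}$$

that vanish on $\operatorname{aff}Y_x$ and $\operatorname{aff}Y_y$, with $g_{xx}=\ell_x$.

*1) Case I:* Here $g_{xy}$ vanishes on $V_x$ and $V_y$. Thus $G_{xy}$ vanishes on $x^\perp$ and $y^\perp$, and $\operatorname{tr}(G_{xy}K_x)=\operatorname{tr}(G_{xy}K_y)=0$. This contradicts Lemma III.4(1).

*2) Case II:* The same argument shows that $g_{xy}$ cannot vanish on $V_x$ for all $x,y$ in any nonempty open subset of $\Gamma$. Choose $y_0$ and shrink $\Gamma$ so that $\phi_x=g_{xy_0}|_{V_x}$ is nonzero for every $x$. Its zero set is $\operatorname{aff}Y_x$. Consequently

$$g_{xy}|_{V_x}=r(x,y)\phi_x,$$

where $r$ is analytic, $r\not\equiv0$, and $r(x,x)=0$.

On the hyperplane $\alpha=0$ of $V_x$, write $\phi_x(P,\lambda)=\operatorname{tr}(W_xP)+p_x\lambda+q_x$, with $W_x$ a form on $x^\perp$. The triple $w_x=(W_x,p_x,q_x)$ is nonzero. Otherwise $\operatorname{aff}Y_x$ would be that hyperplane, whereas $\alpha>0$ on $Y_x$. Restricting $g_{xy}=g_{yx}$ to points with $Ex=Ey=0$ gives (11).

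By Lemma III.5, we may shrink $\Gamma$ and rescale $\phi_x$ so that $r$ is symmetric and every $\phi_x$ agrees on $\alpha=0$ with one affine function $g^0(E,\lambda)$. Thus $\phi_x-g^0=\sigma(x)\alpha$ on $V_x$, with $\sigma$ analytic.

The symmetric family $\tilde g_{xy}=g_{xy}-r(x,y)g^0$ equals $r(x,y)\sigma(x)\alpha$ on $V_x$. Its matrix $\tilde G_{xy}$ therefore vanishes on $x^\perp$ and $y^\perp$, and

$$\tilde G_{xx}=xx^*,\qquad \operatorname{tr}(\tilde G_{xy}K_x)=r(x,y)\sigma(x),\qquad\operatorname{tr}(\tilde G_{xy}K_y)=r(x,y)\sigma(y).$$

If $\sigma\equiv0$, this contradicts Lemma III.4(1). Otherwise, shrink $\Gamma$ so that $\sigma$ never vanishes. Then $\theta=1/\sigma$ contradicts Lemma III.4(2). ∎

## IV. SEARCH DIMENSION OF THE GDCR BEAMFORMER

*Proof of Theorem II.1:* The implication 2)⇒3) is immediate.

*3)⇒1).* Suppose that (2) fails and that a one-dimensional search is exact on a nonempty open $U\subseteq\mathcal A$. Let $S_t=\{L_t\succeq0\}$. For almost every $Q\in U$, the concave function $\operatorname{val}$ is differentiable at $Q$ and (3) has a solution $x\in\mathcal M^\circ$. The gradient is then $xx^*$. Choose $t$ with $v_t(Q)=\operatorname{val}(Q)$. Since $S_t$ is closed, it contains $(Q,\operatorname{val}(Q))$. We verify the inequality in (8).

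For a maximizing search, $v_t(Q')\le\operatorname{val}(Q')\le x^*Q'x$ on $U$. The inequality thus holds on $S_t$ near a point where it is tight. By convexity it holds on all of $S_t$.

For a minimizing search, the concave function $v_t$ dominates $\operatorname{val}$ on $U$ and equals it at $Q$. It has a supergradient at $Q$, which must be the gradient $xx^*$ of $\operatorname{val}$. This again gives (8).

Consider the triples $(t,x,Q)$ in which $(x,Q)$ is a contact pair of $S_t$. They form a semialgebraic set whose projection contains almost all of $U$, so its dimension is at least $n^2$. By Theorem III.1, its dimension is at most $1+(n^2-2)$. This is a contradiction.

*1)⇒2).* We use a phase rotation, a device familiar from worst-case beamforming [14]. By (6), some $F=F(\mu)$ has rank at most two. On the unit sphere, the constraint in (3) reads $(x;1)^*F(x;1)\le0$. This form is negative at $a_0$. It is positive at some unit vector, since $\mathcal A\ne\emptyset$. Therefore

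$$X^*FX=\Im\big(\overline{l_1(X)}\,l_2(X)\big)$$

for two independent complex linear forms $l_1,l_2$ on $\mathbb C^{n+1}$. Consequently, $X^*FX=0$ if and only if a unimodular multiple of $X$ lies in the real subspace

$$\mathcal V=\{X:\ l_1(X),l_2(X)\in\mathbb R\},\qquad\dim_{\mathbb R}\mathcal V=2n.$$

For binding $Q$ the constraint is active, by Lemma II.1. Writing $X=(x;x_0)$ and $h(X)=\|x\|^2-|x_0|^2$, we get

$$\operatorname{val}(Q)=\min\{2x^*Qx:\ X\in\mathcal V,\ \|X\|=1,\ h(X)=0\}.\tag{14}$$

The form $h$ takes both signs on $\mathcal V$. It is positive at the nonzero vectors with $x_0=0$. Also, $(x;1)^*F(x;1)$ changes sign in the open unit ball, so it has a zero there. A phase rotation of this zero is a vector of $\mathcal V$ with $h<0$.

Brickman's theorem [15] states that the image of a real unit sphere in a space of dimension at least three, under two quadratic forms, is convex. Separation therefore gives an exact Lagrange multiplier for $h=0$ in (14). If the columns of $B$ form a basis of $\mathcal V$ with $\Re(B^*B)=I$, then

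$$\operatorname{val}(Q)=\max_{t\in\mathbb R}\ \lambda_{\min}\!\left(\Re\left[B^*\begin{pmatrix}2Q+tI&0\\0&-t\end{pmatrix}B\right]\right).\tag{15}$$

This is statement 2). ∎

*Corollary IV.1:* Let $n\ge4$, $Da_0\neq0$, and $\mathcal A\neq\emptyset$, and suppose that (2) fails.

1. Consider an SDP $\max\{\lambda:L(Q,\lambda,t_1,\dots,t_k)\succeq0\}$ with $L$ jointly affine and of any order. If its maximum is attained and equals $\operatorname{val}(Q)$ on a nonempty open set of binding matrices, then $k\ge2$. Program (4) achieves $k=2$.
2. Suppose that every step of a one-dimensional semidefinite search is a lower bound on $\operatorname{val}(Q)$ for all $Q\succ0$. Then, for almost every binding $Q\succ0$, no step attains $\operatorname{val}(Q)$.

*Proof:* An SDP with $k\le1$ is a one-dimensional search, which proves the first claim. In the second, the binding matrices $Q\succ0$ at which some step attains the value form a semialgebraic set. It has empty interior by Theorem II.1, and hence measure zero. ∎

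Problem (1) is a special case of the complex two-constraint problem of [3]. In the same model, the three variables of the general dual in [3] therefore cannot be reduced to two.

### A. Examples

We return to the normalization $\|a_0\|^2=n$.

*1) Example 1:* Let $n\ge4$, $0<\epsilon<2n$, and $D=I+\delta uu^*$, where $\delta\ge0$ and $u,a_0$ are linearly independent. Vectors of squared norm $n$ orthogonal to $a_0$ are infeasible, so $\mathcal A\neq\emptyset$. The matrix in (2) acts as $1-\nu$ on $\{u,a_0\}^\perp$, so only $\nu=1$ can give rank at most one. It then equals

$$\delta uu^*+a_0a_0^*/\epsilon.$$

For $\delta=0$ the rank is one, which is the DCR case. For every $\delta>0$ the rank is two. An arbitrarily small change in one axis of the sphere thus makes the second search parameter necessary.

*2) Example 2:* Let $n=4$, $0<\epsilon<28$, and

$$a_0=(2;0;0;0),\qquad D=\begin{pmatrix}6&3&0&0\\3&2&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix}\succ0.$$

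Every phase rotation of $(0;0;2;0)$ is infeasible, so $\mathcal A\neq\emptyset$. Again $\nu=1$ is forced, and the nonzero block of the matrix in (2) is

$$\begin{pmatrix}5+4/\epsilon&3\\3&1\end{pmatrix}.$$

It is singular exactly when $\epsilon=1$. At that level, the scalar search (15) is exact for every binding covariance, although the ellipsoid is far from spherical. At every other level in $(0,28)$, no one-dimensional semidefinite search of any order is exact on a nonempty open set of binding covariances.
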